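# Additive quantile thresholds can make extreme value generalized additive models inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value generalized additive models (GAM) are often fitted in two stages. A threshold is obtained by additive quantile regression, and a generalized Pareto distribution (GPD) with additive shape and log-scale is fitted to the excesses. We study the two-stage spline estimator with $d\ge2$ continuous covariates as the quantile level tends to one. Suppose that the shape $\gamma_0$ lies in $(-1,0)$ and that the upper endpoint has positive mixed second derivatives, as in an exact GPD-GAM with increasing effects. Under rate conditions on the tuning parameters, the threshold converges to the dual solution of an optimal transport problem, and the covariates of the exceedances collapse onto a curve. Given any single covariate, the excess is asymptotically GPD with the wrong shape $\gamma_0/\{1-(d-1)\gamma_0/2\}$. The penalized likelihood estimator of the shape, constrained to have the correct sign, is inconsistent. If its basis is small, it converges along the curve to this wrong value. We also prove the collapse for light-tailed location-scale models whose scale has positive mixed derivatives, and for heavy tails with increasing shape when the threshold is piecewise constant.

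## 1 Introduction

Excesses over a high threshold approximately follow a generalized Pareto distribution (GPD), whose shape parameter governs extrapolation beyond the data. Davison and Smith (1990) let its parameters depend on covariates. Chavez-Demoulin and Davison (2005) and Yee and Stephenson (2007) gave them the form of a generalized additive model (GAM). The threshold should usually depend on the covariates too, and Northrop and Jonathan (2011) advocated choosing it by quantile regression. Youngman (2019) combined an additive quantile threshold with a GAM for the excesses. The R package evgam (Youngman 2022) grew out of this two-stage procedure.

Yoshida (2023) derived rates of convergence and asymptotic normality for the second stage. That work takes the threshold to be deterministic and assumes that the error from an additive log-scale is negligible. It leaves data-driven thresholds as an open problem. One might expect estimation of the threshold to do little harm, because the shape of a GPD is the same over every threshold. However, a log-linear scale is not preserved when the threshold changes (Eastoe and Tawn 2009), and the quantiles of a GPD-GAM are generally not additive. Misspecified quantile regression is understood at a fixed level (Angrist et al. 2006), whereas the extremal theory of Chernozhukov (2005) assumes correct specification. For a constant threshold, Yang (2025) showed that exceedances concentrate where the tail is heaviest. A quantile threshold is meant to prevent such concentration.

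We show that the two-stage procedure can fail even when the GAM is exactly true. Let $X$ have a continuous positive density on $[0,1]^d$, $d\ge2$. Given $X=x$, let $Y$ be GPD with constant shape $\gamma_0\in(-1,0)$ and log-scale $\sum_j s_j(x_j)$, where $s_j\in C^2$ and $s_j'>0$. Over every true conditional quantile, the second-stage model is correct. Nevertheless, under the rate conditions of Section 4.1, the two-stage estimator of a constant shape satisfies
$$
\hat\gamma\ \xrightarrow{P}\ \frac{\gamma_0}{1-(d-1)\gamma_0/2}. \tag{1}
$$
The limit depends neither on the size of the effects nor on the distribution of $X$. Our theorems also allow a varying shape and tails that are only asymptotically GPD.

The reason is that additive quantile regression controls the exceedance rate for one covariate at a time. The covariates of the exceedances therefore have the correct marginal distributions, but their joint distribution is not controlled. It converges to the solution of an optimal transport problem, which is carried by a curve. Across the curve, the distance from the threshold to the endpoint is a paraboloid in $d-1$ variables, and an additive scale cannot follow it. Each of these variables adds $1/2$ to $-1/\gamma_0$, as happens when a function is sampled near a smooth extremum (de Haan 1981).

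The population first stage is the dual of a regularized transport problem. For such problems, Eckstein and Nutz (2024) found the order of the regularization error. The parabolic, or Barenblatt, profile is known for two marginals and quadratic cost; see Garriz-Molina et al. (2024), Cardoso-Perelló et al. (2026) and arXiv:2612.48914. González-Sanz et al. (2026) gave sharp local bounds on the support. Here we need uniform convergence to the profile with $d$ marginals, a varying exponent, and constraints that hold only approximately and only against splines. We prove this directly. Carlier et al. (2017) relate quantile regression to a different transport problem, between the response and a latent rank. To our knowledge, the collapse of exceedances onto a transport plan and the limit (1) are new.

Section 2 introduces the model and the limiting threshold. Section 3 defines the estimator. The conditions are listed in Section 4.1, and the main results are given in Section 4.2. Section 5 discusses their scope. The lemmas and proofs are in the Appendix.

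## 2 Preliminaries

### 2.1 Generalized Pareto regression

Let $Y\in\mathbb R$ and $X\in[0,1]^d$ with $d\ge2$. Throughout, $X$ has a continuous positive density on $[0,1]^d$, and $\bar F(y|x)=P(Y>y\mid X=x)$ is continuous in $y$. The GPD density is
$$
h(z|\gamma,\sigma)=\sigma^{-1}(1+\gamma z/\sigma)_+^{-1/\gamma-1},\qquad z>0,
$$
with the exponential density at $\gamma=0$. A function is *additive* if it has the form $\sum_j g_j(x_j)$.

Let $F_j$ be the distribution function of $X_j$, let $U_j=F_j(X_j)$, and let $f_U$ be the density of $U=(U_1,\dots,U_d)$. We regard each function of $x$ also as a function of $u$, with the same symbol. This preserves additivity. Write $\mathbf 1=(1,\dots,1)$ and $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$, and let $|\cdot|$ be the maximum norm. The *diagonal* $\{t\mathbf 1:0\le t\le1\}$ is the curve on which all covariates have the same rank. Let $\pi_0$ be the uniform distribution on it.

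### 2.2 The additive majorant

We say that $e$ has *positive interactions* if, as a function of $x$, it belongs to $C^2([0,1]^d)$ and $\partial_j\partial_ke>0$ for all $j\ne k$. Then $\kappa_{jk}=\partial^2e/\partial u_j\partial u_k$ is continuous and positive for $j\neq k$. Define the additive function $\varphi=\sum_j\varphi_j$ by
$$
\varphi_j'(t)=\frac{\partial e}{\partial u_j}(t\mathbf 1),\qquad \varphi(0)=e(0).
$$
As a function of $x_j$, each $\varphi_j$ is $C^2$. The difference $W=\varphi-e$ vanishes on the diagonal, and
$$
\partial_jW(u)=\sum_{k\ne j}(u_j-u_k)\int_0^1\kappa_{jk}\big(u_j\mathbf 1+s(u-u_j\mathbf 1)\big)\,ds. \tag{2}
$$
Integrate (2) along the path $t\mapsto u\wedge t\mathbf 1$, on which the derivatives in the moving coordinates are nonnegative. For some constants $c,C>0$, we obtain
$$
c\operatorname{osc}(u)^2\le W(u)\le C\operatorname{osc}(u)^2,\qquad |\nabla W(u)|\le C\operatorname{osc}(u). \tag{3}
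$$
Formula (2) also shows that, as $w\to0$, uniformly in $t$ and bounded $v$,
$$
w^{-2}W(t\mathbf 1+wv)\to Q_t(v):=\frac12\sum_{j<k}\kappa_{jk}(t\mathbf 1)(v_j-v_k)^2. \tag{4}
$$

By (3), $\varphi$ has the smallest mean among additive majorants of $e$, and $\pi_0$ maximizes $\int e\,d\pi$ among distributions with uniform marginals. This is the classical solution of the transport problem with supermodular surplus (Lorentz 1953, Carlier 2003).

## 3 The Two-Stage Estimator

### 3.1 Peak over an estimated threshold

Let $(Y_i,X_i)$, $i=1,\dots,N$, be independent copies of $(Y,X)$. Let $\mathcal S_K$ be the space of additive functions whose components are splines of degree $\xi\geq 0$ in $x_j$, on $K$ intervals of equal length. For a nominal exceedance probability $p=p_N$, the threshold is any solution of
$$
\hat\tau\in\operatorname*{argmin}_{\tau\in\mathcal S_K}\sum_{i=1}^N\big\{p\,\tau(X_i)+(Y_i-\tau(X_i))_+\big\}. \tag{5}
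$$
This is quantile regression at level $1-p$. We write $L=\log(1/p)$.

For a threshold $\tau$, the covariates of the exceedances are described by the measure
$$
\pi_\tau(du)=p^{-1}\bar F(\tau(u)|u)f_U(u)\,du.
$$
If $\tau$ is the true conditional quantile, then $\pi_\tau$ is the distribution of $U$.

### 3.2 Generalized additive model

Let $Z_i=Y_i-\hat\tau(X_i)$. The second stage uses the same sample. The estimator $(\hat\gamma,\hat s)$ of the shape and log-scale is any maximizer of
$$
\frac1{Np}\sum_{i:Z_i>0}\log h\big(Z_i|\gamma(X_i),e^{s(X_i)}\big)-\lambda\mathcal J(\gamma)-\nu\mathcal J(s) \tag{6}
$$
over $\gamma\in\mathcal S_{K_\gamma}$ and $s\in\mathcal S_{K_\sigma}$, subject to $\gamma_-\le\gamma\le0$ and $|s|\le L$. Here $\lambda,\nu\ge0$ and $\mathcal J(g)=\sum_j\int_0^1\{g_j^{(m)}(x_j)\}^2dx_j$ with $1\le m\le\xi$.

We use (6) only for short tails, with a constant $\gamma_-\in(-1,\min\gamma_0)$. The estimator is thus given the correct sign of the shape. The constraints ensure that a maximizer exists, and we do not assume that the likelihood is concave.

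## 4 Asymptotic Theory

### 4.1 General conditions

As in Yoshida (2023), we separate three types of tail.

**(S1)** The shape $\gamma_0$ is positive and $C^1$, with $\partial_j\gamma_0>0$ for all $j$. Uniformly in $x$, $\log\bar F(y|x)/\log y\to-1/\gamma_0(x)$ as $y\to\infty$.

**(S2)** The shape $\gamma_0$ is Lipschitz with values in $(-1,0)$, and the conditional upper endpoint $e(x)$ has positive interactions. Put $a=-1/\gamma_0$. For some continuous positive function $\Lambda$, the conditional density at $e(x)-z$ is
$$
a(x)\Lambda(x)z^{a(x)-1}\{1+o(1)\}\quad\text{as }z\downarrow0,\text{ uniformly in }x.
$$

**(S3)** $Y=e_0(X)+e(X)\varepsilon$, where $e_0$ is bounded and $e$ is positive with positive interactions. The error $\varepsilon$ is independent of $X$ and unbounded above, and $P(\varepsilon>\theta y)/P(\varepsilon>y)\to0$ as $y\to\infty$ for every $\theta>1$.

Scenario (S3) includes normal and exponential errors. Let $A_N$ be the $(1-p)$-quantile of $\varepsilon$ under (S3), and let $A_N=1$ under (S2).

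**Remark 1.** Suppose that $Y$ given $X=x$ is exactly GPD, with additive $C^2$ functions $\gamma_0\in(-1,0)$ and $\log\sigma_0$. If $\partial_j\gamma_0\ge0$ and $\partial_j\log\sigma_0>0$ for all $j$, then $e=\sigma_0/|\gamma_0|$ has positive interactions and (S2) holds. The excess over the true $(1-p)$-quantile is GPD with shape $\gamma_0$ and additive log-scale $\log\sigma_0+L\gamma_0$. An arbitrary additive $C^2$ location effect may be added without affecting (S2), and decreasing effects are covered by reflecting covariates. For $d=2$, up to reflection, the interaction condition says only that $\partial_1\partial_2e$ never vanishes.

Under (S2), define for $t\in[0,1]$
$$
b(t)=a(t\mathbf 1)+\frac{d-1}2,\qquad
\gamma^*(t)=-\frac1{b(t)}=\frac{\gamma_0(t\mathbf 1)}{1-(d-1)\gamma_0(t\mathbf 1)/2},
$$
and
$$
\Omega(t)=\int_{\mathbb R^{d-1}}\{1-Q_t(0,v)\}_+^{a(t\mathbf 1)}dv,\qquad
\delta(t)=\left\{\frac{p}{\Lambda(t\mathbf 1)f_U(t\mathbf 1)\Omega(t)}\right\}^{1/b(t)}.
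$$
Let $b_-,b_+$ and $\delta_-,\delta_+$ be the minima and maxima of $b$ and $\delta$. Then $\delta_\pm\asymp p^{1/b_\pm}$. The conditions on the tuning parameters, as $N\to\infty$, are as follows.

**(C1)** $p\to0$, $K\to\infty$ and $K^2\log N/(Np)\to0$.

**(C2)** $\xi\ge1$, $K^2p^{1/b_-}\to\infty$ and $K\log N/(Np^{1+1/b_-})\to0$.

**(C3)** $K_\gamma\to\infty$, $K_\sigma/L\to\infty$, $(K_\gamma+K_\sigma)L^3/(Np)\to0$ and $(\lambda+\nu)L^{4m}\to0$.

Condition (C1) makes the quantile level intermediate. Condition (C2) makes the approximation and sampling errors of the first stage small on the scale of the excesses, and (C3) does the same for the second stage. For example, when $\gamma_0>-1/2$, all three hold for cubic splines with $p=N^{-1/3}$, $K=K_\gamma=K_\sigma\asymp(Np)^{1/5}$ and $\lambda,\nu=O(K^{-2m})$.

### 4.2 Main results

We first identify the limit of the threshold and the location of the exceedances.

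**Theorem 1.** *Suppose (C1).*

*(i) Under (S2) or (S3), $\|\hat\tau/A_N-\varphi\|_\infty\xrightarrow{P}0$.*

*(ii) Under (S1) with $\xi=0$, for every $\epsilon>0$, the Lebesgue measure of*
$$
\Big\{u:\ \big|L^{-1}\log\max\{\hat\tau(u),1\}-\gamma_0\big((\max_ju_j)\mathbf 1\big)\big|>\epsilon\Big\}
$$
*tends to zero in probability.*

*In both cases, $\pi_{\hat\tau}$ converges weakly to $\pi_0$ in probability.*

Thus the covariates of the exceedances become perfectly dependent, even if the original covariates are independent. The additive function $u_1-u_2$ vanishes under $\pi_0$, so the design of the second stage is asymptotically singular.

The theorem also bears on return levels. The usual estimate of a quantile beyond level $1-p$ is at least $\hat\tau$. Under (S2), by (3), it therefore exceeds the true upper endpoint with probability tending to one at every point off the diagonal. Under (S3), the threshold overshoots the true quantile by the factor $\varphi/e$. Under (S1), the true quantile is $p^{-\gamma_0(u)+o(1)}$, and the overshoot is a power of $1/p$.

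Next we describe the excesses for short tails.

**Theorem 2.** *Suppose (S2), (C1) and (C2). Fix $\epsilon\in(0,1/2)$ and $R>0$.*

*(i) There are constants $c,C>0$ such that, with probability tending to one,*
$$
e(u)-\hat\tau(u)\le C\delta(u_1)-c\operatorname{osc}(u)^2\quad\text{for all }u.
$$

*(ii) We have*
$$
\sup_{\epsilon\le t\le1-\epsilon}\ \sup_{|v|\le R}\left|\frac{(e-\hat\tau)(t\mathbf 1+\sqrt{\delta(t)}\,v)}{\delta(t)}-\{1-Q_t(v)\}\right|\xrightarrow{P}0.
$$

*(iii) Let $(Y,X)$ be a new observation, and fix $j$. Consider the law of $\{Y-\hat\tau(X)\}/\delta(t)$ given the sample, $Y>\hat\tau(X)$ and $U_j=t$. Its total variation distance from the GPD with shape $\gamma^*(t)$ and scale $1/b(t)$ tends to zero in probability, uniformly in $t\in[\epsilon,1-\epsilon]$.*

The limit in (iii) is again a GPD. The error is therefore not revealed by the form of the limiting excess distribution given any one covariate.

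The second stage uses all covariates at once, and its scale basis may be much finer than the width $\sqrt\delta$ of the exceedance region. The last theorem shows that this does not help.

**Theorem 3.** *Suppose (S2) and (C1)–(C3), and let $\gamma_0$ be additive.*

*(i) There is a constant $c>0$ such that*
$$
P\Big(\int|\hat\gamma-\gamma_0|\,dP_X>c\Big)\to1.
$$

*(ii) If also $K_\gamma L^2p^{1/(2b_+)}\to0$, then $\int_0^1|\hat\gamma(t\mathbf 1)-\gamma^*(t)|\,dt\xrightarrow{P}0$. In particular,*
$$
\int\hat\gamma\,dP_X\ \xrightarrow{P}\ \int_0^1\gamma^*(t)\,dt\ >\ \int\gamma_0\,dP_X.
$$

*(iii) If $\gamma_0$ is constant and $\gamma$ is restricted to constants in (6), then (1) holds. No condition on $K_\gamma$ or $\lambda$ is needed in this case.*

**Remark 2.** For $\gamma_0=-1/4$, the limit (1) is $-2/9$ with two covariates and $-1/6$ with five. It exceeds $-2/(d+1)$ for every $\gamma_0\in(-1,0)$, so a bounded tail looks nearly exponential when there are many covariates. In case (iii), $\hat\gamma/\{1+(d-1)\hat\gamma/2\}$ is consistent. This correction relies on the interaction condition, and it does not repair the threshold.

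**Remark 3.** Theorem 3 does not contradict the results of Yoshida (2023). It shows that the assumption of negligible model bias made there fails for the threshold (5), even in the exact model of Remark 1.

## 5 Conclusion

We have analyzed extreme value GAMs whose threshold is estimated by additive quantile regression. For short tails with positive interactions, the threshold converges to a transport potential, the exceedances collapse onto a curve, and the shape estimator is inconsistent. This suggests checking exceedance rates over pairs of covariates, and allowing interactions in the threshold even when the GPD parameters are additive.

The results are asymptotic. The depth $\delta\asymp p^{1/b}$ decreases slowly, so the full effect should be expected only when the interaction in the endpoint is large relative to the excesses. We have not treated interactions that change sign, or the penalized and smoothed first stage implemented in evgam. Under (S1) we have treated only piecewise constant thresholds. We make no claim about the shape estimator under (S1) or (S3).

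## Appendix A Outline of the proofs

We work in the coordinates $u$. Positive constants $c,C$ depend only on the model and on $\xi,m,\gamma_-$. Subscripts show any further dependence.

Let $B_1,\dots,B_{K+\xi}$ be the B-splines for equidistant knots continued beyond $[0,1]$. When $j$ is fixed, we view them as functions of $u_j$. The knot intervals then have lengths of order $1/K$. For $g=\sum_k\theta_kB_k$, let $\bar g$ be the step function whose value on a knot interval is the largest $|\theta_k|$ among the B-splines active there. We use the following standard facts (de Boor 2001).

- The $B_k$ are nonnegative and unimodal, they sum to one, and their partial sums are monotone.
- On each knot interval, $c\bar g\le\sup|g|\le\bar g$ and $|g'|\le CK\bar g$.
- Each $\varphi_j$ is uniformly within $O(K^{-1})$ of a spline, and within $O(K^{-2})$ if $\xi\ge1$.

For $\tau\in\mathcal S_K$, write $\pi=\pi_\tau$, and let $\mu_j$ be its $j$th marginal density. Put $\eta_N=\{K\log N/(Np)\}^{1/2}$. We call $\tau$ *balanced* if, for all $j$, $k$ and $t\in[0,1]$,
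$$
\Big|\int B_k(\mu_j-1)\Big|\le C_0\sqrt K\eta_N\int B_k, \tag{A.1}
$$
$$
|\pi(u_j\le t)-t|\le C_0(\eta_N+K^{-1}). \tag{A.2}
$$
Under (C1), $\sqrt K\eta_N\to0$. Under (C2), the bound in (A.2) is $o(\sqrt{\delta_-})$.

Lemma 1 shows that $\hat\tau$ is balanced with probability tending to one. A limit statement that holds along every deterministic sequence of balanced thresholds holds uniformly over them. It therefore suffices to study one such sequence $\tau=\tau_N$.

Lemma 2 turns (A.1) into pointwise information. Lemma 3 gives the limit of $\tau$, Lemma 4 gives the scale of $e-\tau$, and Lemma 5 identifies its profile. Appendix C deduces the theorems. Under (S2), we write
$$
\Delta=\tau-\varphi=\sum_j\Delta_j,\qquad G=e-\tau=-W-\Delta,
$$
with the constants allocated so that the $\Delta_j$ have equal integrals. Under (S3) we use the same notation after dividing $Y$ and $\tau$ by $A_N$.

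## Appendix B Lemmas

**Lemma 1.** *Under (C1), for a suitable $C_0$, $\hat\tau$ is balanced with probability tending to one.*

*Proof.* Let $P_N$ be the empirical measure. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). If a class of sets picks out at most $S$ subsets from any $2N$ points, then with probability at least $1-2/N$ all its members $A$ satisfy
$$
|P_NA-PA|\le2\{\max(PA,P_NA)\log(4NS)/N\}^{1/2}.
$$
Apply it to the sets $\{u_j\in I\}$, $\{u_j\in I,\ y>\tau(u)\}$ and $\{u_j\in I,\ y\ge\tau(u)\}$, where $I$ is an interval and $\tau\in\mathcal S_K$. Here $S\le N^{CK}$.

Let $B$ be a B-spline or a partial sum of B-splines in $u_j$. Its upper level sets are intervals. Integrating over the levels and using Jensen's inequality gives
$$
\big|\sqrt{P_N\phi}-\sqrt{P\phi}\big|\le C\sqrt p\,\eta_N \tag{B.1}
$$
for $\phi=B$, $B1\{y>\tau\}$ and $B1\{y\ge\tau\}$. Perturbing $\hat\tau$ in the directions $\pm B$ in (5) gives
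$$
P_N[B1\{y>\hat\tau\}]\le pP_NB\le P_N[B1\{y\ge\hat\tau\}].
$$
Since $\bar F(\cdot|x)$ is continuous, it follows that $|(\int B\mu_j)^{1/2}-(\int B)^{1/2}|\le C\eta_N$ for $\tau=\hat\tau$. This implies (A.1), because $\int B_k\ge c/K$. It implies (A.2), because $1\{u_j\le t\}$ lies between two partial sums whose integrals differ by $O(1/K)$. ∎

**Lemma 2.** *Fix $c_0\in(0,1]$, and let $\eta>0$ be sufficiently small. Let $g=\sum_k\theta_kB_k$, and let $\mu\ge0$ satisfy $|\int B_k(\mu-1)|\le\eta\int B_k$ for all $k$. Suppose that a function $z$ satisfies $|z-g|\le\eta(1+\bar g)$ and*
$$
(1-\mu)\operatorname{sign}z\ge c_0\min(|z|,1)\quad\text{wherever }|z|\ge\eta.
$$
*Then $\|z\|_\infty\le C_{c_0}\eta^{1/4}$.*

*Proof.* We use exponential localization, as in stability proofs for finite element projections (Douglas et al. 1975). Constants may depend on $c_0$. Put $\Phi(y)=\min(y^2,|y|)$, which is Lipschitz. The assumptions give
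$$
(1-\mu)g\ge c_0\Phi(g)-C\eta(1+\bar g)(1+\mu).
$$
Let $J_i$ be the knot interval on which $B_i,\dots,B_{i+\xi}$ are active, and let $\bar g_i$ be the value of $\bar g$ there. We have $\int_{J_i}\mu\le C/K$, and $|g|\ge c\bar g_i$ on a fixed fraction of $J_i$. Hence
$$
K\int_{J_i}(1-\mu)g\ge c\Phi(\bar g_i)-C\eta(1+\bar g_i).
$$

Fix $l$, and put $\omega_k=\exp(-\sqrt\eta\,|k-l|)$ and $\tilde g=\sum_k\omega_k\theta_kB_k$. On $J_i$ we have $|\tilde g-\omega_ig|\le C\sqrt\eta\,\omega_i\bar g_i$. Also, $K|\int(1-\mu)\tilde g|\le C\eta\sum_i\omega_i\bar g_i$. Therefore
$$
\sum_i\omega_i\Phi(\bar g_i)\le C\sum_i\omega_i(\sqrt\eta\,\bar g_i+\eta).
$$
For small $\eta$, we have $C\sqrt\eta\,y\le\Phi(y)/2+C'\eta$ for all $y\ge0$. Thus $\Phi(\bar g_l)\le C\eta\sum_i\omega_i\le C\sqrt\eta$ for every $l$, and the claim follows. ∎

**Lemma 3.** *Under (C1) and either (S2) or (S3), every balanced sequence satisfies $\|\Delta\|_\infty\to0$.*

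*Proof.* In both scenarios there is a sequence $\epsilon_N\to0$ with the following property. The density of $\pi$ is at most $\epsilon_N$ where $G\le-\epsilon_N$, and at least $1/\epsilon_N$ where $G\ge\epsilon_N$. Put $M=\max(1,\max_j\|\Delta_j\|_\infty)$.

We first show that $\Delta_j/M\to0$ weakly-$*$ in $L_\infty$. Let $(\psi_j)$ be a subsequential limit. Each $\Delta_j$ is within $O(1/K)$ of a spline with coefficients $O(M)$, so (A.1) gives $\int\Delta\,du=\int\Delta\,d\pi+o(M)$. Since $G\le-\Delta$, we have $\int\Delta\,d\pi\le o(M)$. Hence $\sum_j\int\psi_j\le0$.

The mass of $\pi$ is bounded, so $\{G\ge\epsilon_N\}$ has Lebesgue measure $o(1)$. Therefore $\sum_j\psi_j(u_j)\ge-W(u)$ almost everywhere, and hence whenever each $u_j$ is a Lebesgue point of $\psi_j$. In particular, $\sum_j\psi_j(t)\ge0$ for almost every $t$, so this sum vanishes almost everywhere. Changing one coordinate and using (3), we get $\psi_j(s)-\psi_j(t)\ge-C(s-t)^2$ for all $s,t$ in a set of full measure. Thus the $\psi_j$ are constant. They have equal integrals and sum to zero, so they vanish.

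Next we prove a uniform lower bound. Fix $\epsilon>0$, and partition $[0,1]$ into finitely many intervals $I$ such that $W\le\epsilon$ on $I^d$. The function $\sum_{k\ne j}\Delta_k$ is at least $-dM$ and has mean $o(M)$ on $I^{d-1}$. It is therefore at most $\epsilon M$ on a subset of measure at least $c_\epsilon$. Consequently, $\Delta_j(t)\le-3\epsilon M$ implies $\mu_j(t)\ge c_\epsilon/\epsilon_N$.

Within a knot interval, $|\Delta_j'|\le CKM$. So if $\Delta_j\le-4\epsilon M$ at some point, then $\mu_j\ge c_\epsilon/\epsilon_N$ on an interval of length $c\epsilon/K$. This contradicts (A.1) for large $N$. Hence $\Delta_j\ge-o(M)$ uniformly, for every $j$.

It follows that, for some $\eta\to0$, we have $\Delta_j/M>-\eta$ everywhere and $\mu_j\le1/2$ wherever $\Delta_j/M\ge\eta$. Lemma 2 with $z=\Delta_j/M$ gives $\|\Delta_j\|_\infty=o(M)$. Thus $M=1$ eventually, and the claim follows. ∎

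The function $\log\delta$ equals $-L/b$ plus a fixed continuous function, and $b$ is Lipschitz. Hence
$$
\delta(s)/\delta(t)\to1\quad\text{uniformly when }L|s-t|\to0. \tag{B.2}
$$
This applies to $|s-t|=O(L^2\sqrt{\delta_+})$.

**Lemma 4.** *Suppose (S2), (C1) and (C2). For every balanced sequence, all large $N$, and all $j,u,t$,*
$$
G(u)\le C\delta(u_j)-c\operatorname{osc}(u)^2,\qquad \mu_j(t)\le C,\qquad|\Delta(t\mathbf 1)|\le C\delta(t). \tag{B.3}
$$
*For each fixed $R$, uniformly over $|s-t|\le R\sqrt{\delta(t)}$,*
$$
|\Delta_j(s)-\Delta_j(t)|\le C|s-t|\sqrt{\delta(t)}+o(\delta(t)), \tag{B.4}
$$
*where $C$ does not depend on $R$.*

*Proof.* Call a sequence of functions $D$ on $[0,1]$ an *envelope* if:

- $D\ge\delta$, $D_0:=\sup D\to0$, and $G(u)\le D(u_1)$ for all $u$;
- for each fixed $R$, $D(s)/D(t)\to1$ uniformly over $|s-t|\le R\sqrt{D_0}$.

Steps 1–4 concern an arbitrary envelope, with constants that do not depend on it.

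*Step 1: width.* We show that, for all $u$ and $i$,
$$
G(u)\le CD(u_i)-c\operatorname{osc}(u)^2. \tag{B.5}
$$
Write $l=\operatorname{osc}(u)=u_j-u_k$. The claim is immediate if $l<\sqrt{\delta_-}$. Otherwise, (A.2) gives $\pi(y_j\le u_j-l/3)>\pi(y_k\le u_k+l/3)$. So there is a point $y$ with $G(y)>0$, $y_j\le u_j-l/3$ and $y_k>u_k+l/3$.

Positive interactions give
$$
e(u\vee y)+e(u\wedge y)-e(u)-e(y)\ge cl^2.
$$
The same inequality holds for $G$, since $\tau$ is additive. Therefore $G(u)\le D(u_1)+D(y_1)-cl^2$.

In particular, $G\le CD_0-c\operatorname{osc}^2$ everywhere. This proves (B.5) when $l$ exceeds a large multiple of $\sqrt{D_0}$. It also shows that $\operatorname{osc}(y)\le C\sqrt{D_0}$. For the remaining values of $l$, all coordinates of $u$ and $y$ are thus within $C\sqrt{D_0}$ of each other. Then $D(u_1)+D(y_1)\le3D(u_i)$, and (B.5) follows.

*Step 2: exact balance on a slice.* Fix $j$, and write $u=(t,y)$ with $t=u_j$. For $r\in\mathbb R$, let $G_r(t,y)=G(t,y)+\Delta_j(t)-r$, which does not involve $\Delta_j$. Define
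$$
\mu(t,r)=p^{-1}\int(\Lambda f_U)(t,y)\,G_r(t,y)_+^{a(t,y)}\,dy.
$$
By (S2), $\mu_j(t)=\{1+o(1)\}\mu(t,\Delta_j(t))$ uniformly. Let $r(t)$ be the unique solution of $\mu(t,r)=1$. Since $a\ge1$, if $G_r(t,\cdot)\le H$ with $H>0$, then for $z\ge0$
$$
\mu(t,r+z)\le(1-z/H)_+\,\mu(t,r),\qquad\mu(t,r-z)\ge(1+z/H)\,\mu(t,r). \tag{B.6}
$$

Call $t$ *$A$-regular* if $G_{r(t)}(t,y)\le AD(t)-A^{-1}\operatorname{osc}(t,y)^2$ for all $y$. If $\mu_j(t)\ge1/2$, then (B.5) and (B.6) give $\Delta_j(t)-r(t)\le CD(t)$. Such a point is therefore $C$-regular.

Let $t$ be $A$-regular, write $D=D(t)$, and let $l=|s-t|\le\min(\sqrt D,L^{-2})$. By (3),
$$
|G_r(s,y)-G_r(t,y)|\le Cl\{\operatorname{osc}(t,y)+l\}.
$$
Hence $G_{r(t)}(s,y)\le C_AD-\operatorname{osc}(t,y)^2/(2A)$. Wherever $G_{r(t)}(s,y)$ or $G_{r(t)}(t,y)$ is positive, the two thus differ by at most $z:=C_Al\sqrt D$. This gives
$$
G_{r(t)+z}(s,y)_+\le G_{r(t)}(t,y)_+\le G_{r(t)-z}(s,y)_+.
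$$

For $x\in[p^2,1]$ we have $x^{a(s,y)}=\{1+o(1)\}x^{a(t,y)}$, because $lL\to0$. Values below $p^2$ contribute $O(p)$ to $\mu$, and $\Lambda f_U$ is positive and uniformly continuous. Therefore $\mu(s,r(t)+z)\le1+o(1)$ and $\mu(s,r(t)-z)\ge1-o(1)$. By (B.6),
$$
|r(s)-r(t)|\le C_A|s-t|\sqrt{D(t)}+o(D(t)). \tag{B.7}
$$
Together with the bound on $G_{r(t)}(s,\cdot)$, this shows that $s$ is $C_A$-regular.

By (A.1), every point is within $C/K=o(\sqrt{\delta_-})$ of a point where $\mu_j\ge1/2$. Hence all points are regular with a common constant. So (B.7) holds with a common constant whenever $|s-t|\le\min(\sqrt{D(t)},L^{-2})$.

*Step 3: comparison of $\Delta_j$ and $r$.* Choose $t_k\in[0,1]$ in the support of $B_k$. By (B.7) and (C2), $\sum_kr(t_k)B_k=r+o(D)$. Also, $\varphi_j$ is within $O(K^{-2})=o(D)$ of a spline. Hence
$$
\Delta_j-r=\sum_k\theta_kD(t_k)B_k+o(D)
$$
for some coefficients $\theta_k$. With $g=\sum_k\theta_kB_k$, this reads $(\Delta_j-r)/D=g+o(1+\bar g)$.

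By regularity and (B.6), the function $(\Delta_j-r)/D$ satisfies the sign condition of Lemma 2 for $\mu_j$, with fixed $c_0$ and some $\eta\to0$. Thus $\Delta_j-r=o(D)$ uniformly. So (B.7) holds with $\Delta_j$ in place of $r$.

*Step 4: depth.* Suppose that $G(u^*)=D(u_1^*)=:D_*$ at some point $u^*$. By (B.5), $\operatorname{osc}(u^*)\le C\sqrt{D_*}$. By Step 3 and (3), $G\ge D_*/2$ on a cube with a vertex at $u^*$ and side $l=c\min(\sqrt{D_*},L^{-2})$. By (A.2), this cube has $\pi$-mass at most $2l$. Since $D_*\ge p$ and $lL\to0$, we obtain
$$
l^{d-1}D_*^{a(u^*)}\le Cp.
$$
For large $N$ this excludes $\sqrt{D_*}\ge L^{-2}$. Hence $l=c\sqrt{D_*}$ and $L\operatorname{osc}(u^*)\to0$. It follows that $D_*^{b(u_1^*)}\le Cp$, that is, $D_*\le C\delta(u_1^*)$.

*Step 5: choice of the envelope.* By Lemma 3, the constant $D_1=\max(\max G,\delta_+)$ is an envelope. Step 4 gives $D_1\le C\delta_+$. Now put $A=\max\{1,\max_uG(u)/\delta(u_1)\}$. By (B.2), $\min(A\delta,D_1)$ is an envelope. If $A>1$, then $G$ touches it, so Step 4 gives $A\le C$.

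Thus $C\delta$ is an envelope. Step 1 gives the first bound in (B.3), and integration over a slice gives the second. Step 3, applied along finitely many subintervals, gives (B.4).

Finally, by (A.1), for each $t$ there is a point $u$ with $|u_1-t|\le C/K$ and $G(u)>0$. At this point, $\operatorname{osc}(u)\le C\sqrt{\delta(t)}$ and $|\Delta(u)|\le C\delta(t)$. Then (B.4) gives the last bound in (B.3). ∎

For the next lemma, fix $t$ and abbreviate $Q=Q_t$, $a=a(t\mathbf 1)$ and $\Omega=\Omega(t)$. A *test function* is an additive Lipschitz function $\chi=\sum_j\chi_j(v_j)$ on $\mathbb R^d$ such that each $\chi_j'$ has compact support and $\chi(y\mathbf 1)=0$ for large $|y|$.

**Lemma 5.** *Let $\psi$ be additive and Lipschitz on $\mathbb R^d$, and bounded on $\mathbb R\mathbf 1$. Put $\Pi_\psi(dv)=\Omega^{-1}(\psi-Q)_+^a\,dv$. If*
$$
\int\chi\,d\Pi_\psi=\int_{\mathbb R}\chi(y\mathbf 1)\,dy \tag{B.8}
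$$
*for all test functions $\chi$, then $\psi\equiv1$.*

*Proof.* Constants may depend on $\psi$. Since $|\psi|\le C(1+\operatorname{osc})$, the measures $\Pi_\psi$ and $\Pi_1$ have bounded densities supported in a tube $\{\operatorname{osc}\le C_1\}$. On this tube, test functions have bounded support.

The measure $\Pi_1$ also satisfies (B.8). Indeed, it is the image under $(y,v)\mapsto y\mathbf 1+v$ of Lebesgue measure times an even probability density on $\{v_1=0\}$, and
$$
\int\{\chi(y\mathbf 1+v)-\chi(y\mathbf 1)\}\,dy=\sum_jv_j\{\chi_j(\infty)-\chi_j(-\infty)\}
$$
is odd in $v$.

Put $\phi=\psi-1$. The measure $\Xi=\phi\,(\Pi_\psi-\Pi_1)$ is nonnegative. Let $[\cdot]_R$ denote coordinatewise projection onto $[-R,R]$, and take the test function
$$
\chi(v)=\phi([v]_R)-\phi([v_1]_R\mathbf 1)\min\{1,(|v_1|-R)_+\}.
$$
It equals $\phi$ on $[-R,R]^d$. On the rest of the tube, it vanishes except within distance $C_1+1$ of $\pm R\mathbf 1$. There $|\chi|\le2\epsilon(R)$, where $\epsilon(R)$ is the supremum of $|\phi|$ within distance $C_1$ of $\pm R\mathbf 1$. Subtracting the two identities (B.8) gives
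$$
\Xi([-R,R]^d)\le C\epsilon(R).
$$

Since $\epsilon(R)$ is bounded, $\Xi$ is finite. Hence any locally uniform limit $\tilde\phi$ of $\phi(\cdot+y\mathbf 1)$ as $|y|\to\infty$ satisfies
$$
\tilde\phi\,\{(1+\tilde\phi-Q)_+^a-(1-Q)_+^a\}=0.
$$
So $\tilde\phi$ vanishes on $\{Q<1\}$, which is a neighborhood of $\mathbb R\mathbf 1$. Its additive components are then locally constant everywhere, and $\tilde\phi\equiv0$. By the Arzelà–Ascoli theorem, $\epsilon(R)\to0$. Thus $\Xi=0$, and the same argument gives $\phi\equiv0$. ∎

## Appendix C Proofs of the theorems

**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and 3. In that case $G\le o(1)-c\operatorname{osc}^2$, so $\pi(\operatorname{osc}>\epsilon)\to0$ for each $\epsilon>0$. Together with (A.2), this gives $\pi\to\pi_0$.

For (ii), take a balanced sequence. Spread the mass of $\pi$ uniformly over each product of knot intervals, and call the result $\tilde\pi$. It has the same weak limit points as $\pi$. By (A.1), its marginal densities are $1+o(1)$.

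For small $\epsilon>0$, (S1) shows that the density of $\pi$ tends uniformly to infinity where $\tau\le e^{L(\gamma_0-\epsilon)}$, and to zero where $\tau\ge e^{L(\gamma_0+\epsilon)}$. Since $\tau$ is constant on the cells, we obtain:

- (a) $\tau\ge e^{L(\gamma_0-o(1))}>0$ outside a set of Lebesgue measure $o(1)$;
- (b) $\tau\le e^{L(\gamma_0+o(1))}$ outside a set of $\tilde\pi$-measure $o(1)$.

Call a random point *diffuse* if its density is bounded uniformly in $N$. Statement (a) applies to such points. The inequalities below hold with probability tending to one.

Let $O$ be a box with $\liminf\tilde\pi(O)>0$, and let $\pi_O$ be the product of the marginals of $\tilde\pi(\cdot|O)$. Draw $U^1,\dots,U^d$ independently from $\tilde\pi(\cdot|O)$. Rearrange their coordinates cyclically, setting $V^i_j=U_j^{i+j}$ with upper indices taken modulo $d$. Each $V^i$ has law $\pi_O$ and is diffuse. By additivity, $\sum_i\tau(V^i)=\sum_i\tau(U^i)$. Hence (a) and (b) give
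$$
\tau(V)\le\exp\{L(\sup\nolimits_O\gamma_0+o(1))\}\quad\text{for }V\sim\pi_O. \tag{C.1}
$$

Suppose that the support of a weak limit of $\tilde\pi$ contains points $u,u'$ that are not ordered coordinatewise. Then $\gamma_0(u\vee u')>\max\{\gamma_0(u),\gamma_0(u')\}$. Take independent $V\sim\pi_O$ and $V'\sim\pi_{O'}$ for small boxes around these points. Both $V\vee V'$ and $V\wedge V'$ are diffuse. The identity
$$
\tau(V\vee V')+\tau(V\wedge V')=\tau(V)+\tau(V')
$$
then contradicts (a) and (C.1). The support is therefore totally ordered. Since the marginals are uniform, the limit is $\pi_0$.

Now partition $[0,1]$ into intervals $I_k=[(k-1)l,kl]$, and put $\Gamma(t)=\gamma_0(t\mathbf 1)$. For $O=I_k^d$ we have $\tilde\pi(O)\to l$. So $\pi_O$ tends to the uniform law on $O$ in total variation, and (C.1) holds for uniform $V$. Let $V^0$ be uniform on $I_{k_1}\times\dots\times I_{k_d}$, and suppose without loss of generality that $k:=\max_jk_j=k_1$.

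For an upper bound, rearrange cyclically $d$ independent uniform points of $I_{k_1}^d,\dots,I_{k_d}^d$. One of the new points has the law of $V^0$, and the others are diffuse. Hence $\tau(V^0)\le e^{L(\Gamma(kl)+o(1))}$.

For a lower bound, let $V$ be independent of $V^0$ and uniform on $I_{k-k_0}^d$. Exchange the first coordinates of $V$ and $V^0$, and let $V'$ be the modified $V$. Both new points are diffuse, so $\tau(V^0)\ge\tau(V')-\tau(V)$. Since $\partial_1\gamma_0\ge c$, a fixed $k_0$ independent of $l$ ensures that $\gamma_0(V')\ge\Gamma((k-k_0)l)+l$. By (a) and (C.1), $\tau(V^0)\ge e^{L(\Gamma(kl)-Cl)}$. If $k\le k_0$, this follows directly from (a). Letting $l\to0$ proves (ii). ∎

**Proof of Theorem 2.** Part (i) follows from Lemmas 1 and 4.

For (ii), take a balanced sequence and $t_N\to t\in(0,1)$, and put $w=\sqrt{\delta(t_N)}$. By Lemma 4 and (B.2), along a subsequence, $-w^{-2}\Delta(t_N\mathbf 1+wv)$ converges locally uniformly to an additive Lipschitz function $\psi$ that is bounded on $\mathbb R\mathbf 1$. By (4),
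$$
w^{-2}G(t_N\mathbf 1+wv)\to\psi(v)-Q_t(v).
$$

Let $\Pi^N$ be the image of $\pi/w$ under $v=(u-t_N\mathbf 1)/w$. By (S2), the definition of $\delta$ and $wL\to0$, its density converges locally uniformly to that of $\Pi_\psi$.

Let $\chi$ be a test function. If $\chi(v)\ne0$, then $t_N$ is within $O(w)$ of $[\min_ju_j,\max_ju_j]$. If also $G(u)>0$, then (B.3) and (B.2) give $\operatorname{osc}(u)=O(w)$, so $v$ lies in a fixed bounded set. Thus $\int\chi\,d\Pi^N\to\int\chi\,d\Pi_\psi$.

On the other hand, integration by parts in each component and (A.2) give
$$
\int\chi\,d\Pi^N=\int\chi(y\mathbf 1)\,dy+O\{(\eta_N+K^{-1})/w\}.
$$
The error tends to zero by (C2). Lemma 5 gives $\psi\equiv1$. Since the sequences were arbitrary, (ii) follows.

For (iii), put $Z=Y-\tau(X)$ and use the coordinates $t=U_j$, $v=(U-t\mathbf 1)/\sqrt{\delta(t)}$ and $z=Z/\delta(t)$. Here $v_j=0$. Let $q^N_t(v,z)$ be their joint density under $P/p$ on $\{z>0\}$. By (S2) and (B.3), $q_t^N$ is bounded and supported in a fixed bounded set, uniformly in $t\in[0,1]$. By (ii) and $\min a>1$,
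$$
q_t^N(v,z)\to q_t(v,z):=\frac{a(t\mathbf 1)}{\Omega(t)}\{1-Q_t(v)-z\}_+^{a(t\mathbf 1)-1} \tag{C.2}
$$
uniformly in $(v,z)$ and $t\in[\epsilon,1-\epsilon]$.

Since $Q_t$ is invariant under translation by $\mathbf 1$, the integral defining $\Omega(t)$ is the same over each hyperplane $\{v_j=0\}$. Quadratic scaling then gives
$$
\Omega(t)^{-1}\int\{1-z-Q_t(v)\}_+^{a(t\mathbf 1)}dv=(1-z)_+^{b(t)}.
$$
This is the survival function of the stated GPD. ∎

**Proof of Theorem 3.** Write $-\log h(z|\gamma,e^s)=\log z+\rho_\gamma(\log z-s)$, where
$$
\rho_\gamma(\zeta)=-\zeta+(1+1/\gamma)\log(1+\gamma e^\zeta).
$$
We set $\rho_0(\zeta)=e^\zeta-\zeta$, and $\rho_\gamma=\infty$ when $1+\gamma e^\zeta\le0$. For $\gamma\in[\gamma_-,0]$, the derivative $\rho_\gamma'=(e^\zeta-1)/(1+\gamma e^\zeta)$ increases from $-1$ to $\infty$, and the minimum $\rho_\gamma(0)$ is positive.

For $M\ge3$, let $\rho^M_\gamma$ agree with $\rho_\gamma$ until the slope reaches $M$, and continue it linearly. Up to that point, $e^\zeta\le1+M$ and $1+\gamma e^\zeta\ge(1+\gamma_-)/(1+M)$. Hence $\rho^M_\gamma(\zeta)$ is $C_M$-Lipschitz in $(\gamma,\zeta)$. It is convex in $\zeta$, it is at least $(|\zeta|-1)_+$, and it increases to $\rho_\gamma(\zeta)$ as $M\to\infty$.

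*Step 1: from the sample to the population.* Put $\omega(z)=\min\{1,(z/p^2-1)_+\}$. With $Z=Y-\tau(X)$, define
$$
R^M(\tau,\gamma,s)=p^{-1}E\big[\omega(Z)\rho^M_{\gamma(X)}(\log Z-s(X))\big],
$$
where the integrand is zero if $Z\le p^2$. Let $\hat R^M$ be the empirical version.

Consider triples with $\tau$ balanced and $(\gamma,s)$ admissible in (6). For large $N$, they satisfy $\|\tau\|_\infty\le C$, $Z\le1$ and $P(Z>0)\le2p$. The integrand is bounded by $C_ML$ and has second moment at most $C_MpL^2$. It is $C_Mp^{-3}$-Lipschitz in the triple, for the supremum norm. These triples have a $p^5$-net of size $\exp\{C(K+K_\gamma+K_\sigma)L\}$.

At each point of the net, Bernstein's inequality bounds $P(|\hat R^M-R^M|>\epsilon)$ by $2\exp(-c_MNp\epsilon^2/L^2)$ for $\epsilon\le 1$. By (C2) and (C3), for each fixed $M$,
$$
\sup|\hat R^M-R^M|\xrightarrow{P}0. \tag{C.3}
$$

The factor $\omega$ affects only excesses in $(0,2p^2]$, for which $|\log h|\le L+1$. The conditional density is bounded near the endpoint. So (B.1), applied to $\hat\tau$ and $\hat\tau+2p^2$, shows that the number of such excesses is at most $CNp(p+\eta_N)=o(Np/L)$ with probability tending to one. Consequently, for any admissible $(\gamma^\circ,s^\circ)$ with penalty $o(1)$,
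$$
\hat R^M(\hat\tau,\hat\gamma,\hat s)\le\hat R^\infty(\hat\tau,\gamma^\circ,s^\circ)+o_P(1). \tag{C.4}
$$

*Step 2: an upper bound.* Let $V_t$ have survival function $(1-z)_+^{b(t)}$ on $z>0$, and put
$$
\mathcal E(t)=E\rho_{\gamma^*(t)}\big(\log\{b(t)V_t\}\big).
$$
This function is finite and continuous. Choose $C_2\ge1$ such that $G\le e^{C_2-1}\delta(u_1)$, and fix a small $\epsilon>0$. Let $\beta$ be continuous with $\epsilon\le\beta\le C_2$, equal to $\epsilon$ on $[2\epsilon,1-2\epsilon]$ and to $C_2$ outside $[\epsilon,1-\epsilon]$.

There are admissible splines such that, uniformly,
$$
\gamma^\circ=\gamma^*(u_1)+o(1),\qquad s^\circ=\log\{\delta(u_1)/b(u_1)\}+\beta(u_1)+o(1).
$$
To obtain them, extend these functions of $x_1$ by constants and mollify at scale $L^{-2}$. Then use the values at the centers of the B-spline supports as coefficients. The approximation errors vanish because $K_\gamma\to\infty$ and $K_\sigma/L\to\infty$. The $m$th derivatives are $O(L^{2m})$, so the penalty is $o(1)$. The constraints hold because $\gamma_-<\gamma^*<0$ and $b_->1$.

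By the proof of Theorem 2, $G\le\{1+o(1)\}\delta(u_1)$ for $u_1\in[\epsilon,1-\epsilon]$. Hence $|\gamma^\circ|Ze^{-s^\circ}\le e^{-\epsilon/2}$ everywhere. At this pair, therefore, $\hat R^\infty=\hat R^{M'}$ for a fixed $M'=M'(\epsilon)$, and (C.3) applies.

By (C.2) and $\rho_\gamma'\ge-1$, the range $u_1\in[2\epsilon,1-2\epsilon]$ contributes at most $\int_0^1\mathcal E+\epsilon+o(1)$ to $R^{M'}$. On the remaining range, the loss is at most $C\log(1/\epsilon)+|\log z|$. The bounds on $q_t^N$ show that this range contributes at most $C\epsilon\log(1/\epsilon)$. Since $\epsilon$ is arbitrary, (C.3) and (C.4) give, for every $M$,
$$
R^M(\hat\tau,\hat\gamma,\hat s)\le\int_0^1\mathcal E(t)\,dt+o_P(1). \tag{C.5}
$$

*Step 3: the cost of another shape.* For $g\in[\gamma_-,0]$, define
$$
\mathcal D(t,g)=\inf_{\sigma>0}\int\Big\{\sqrt{h(z|\gamma^*(t),1/b(t))}-\sqrt{h(z|g,\sigma)}\Big\}^2dz.
$$
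The Hellinger distance is scale invariant, so the triangle inequality shows that $\mathcal D$ is continuous. The integral tends to $2$ as $\sigma\to0$ or $\sigma\to\infty$, so the infimum is attained. Thus $\mathcal D(t,g)>0$ unless $g=\gamma^*(t)$.

Let $\mathcal R_M(t)=\{(v,z):v_1=0,\ M^{-1}\le z\le1-Q_t(v)-M^{-1}\}$, and put
$$
F^M(t,g,y)=\int_{\mathcal R_M(t)}\rho^M_g(\log z-y)\,q_t(v,z)\,dv\,dz.
$$
These continuous functions increase to $E\rho_g(\log V_t-y)$. The limit equals $\mathcal E(t)$ plus a Kullback–Leibler divergence, so it is at least $\mathcal E(t)+\mathcal D(t,g)$. Also, $F^M\ge F^3\ge c|y|-C$, so only a compact range of $y$ matters. Apply Dini's theorem to $\min(F^M,\mathcal E+\mathcal D)$. For each $\epsilon>0$, it gives an $M$ such that
$$
F^M(t,g,y)\ge\mathcal E(t)+\mathcal D(t,g)-\epsilon\quad\text{for all }t,g,y. \tag{C.6}
$$

*Step 4: a lower bound for every additive scale.* Partition $[\epsilon,1-\epsilon]$ into intervals $I$ with centers $t_I$ and common length $l\asymp L^2\sqrt{\delta_+}$. Put $w_I=\sqrt{\delta(t_I)}$. For arbitrary $g_I\in[\gamma_-,0]$, define
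$$
T=\sum_I\int_{\{u_1\in I\}}|\gamma-g_I|\,d\pi.
$$
Replacing $\gamma$ by $g_I$ on $\{u_1\in I\}$ changes $R^M$ by at most $C_MT$.

On $\{u_1\in I\}$, use the coordinates $u=t\mathbf 1+w_Iv$ with $v_1=0$, and $Z=w_I^2z$. By (B.2) and (C.2), their density under $P/p$ is at least $\{1-o(1)\}q_{t_I}(v,z)$ on $I\times\mathcal R_M(t_I)$. Moreover, $\omega(Z)=1$ there. The loss is nonnegative, so we may discard the complement of these sets.

Jensen's inequality in $t$ now allows us to replace $s(t\mathbf 1+w_Iv)$ by
$$
\bar s_I(v)=l^{-1}\int_Is(t\mathbf 1+w_Iv)\,dt.
$$
Each additive component of $s$ oscillates by at most $2L$, and $v$ only shifts its interval of integration by $O(w_I)$. Hence
$$
|\bar s_I(v)-\bar s_I(0)|\le CLw_I/l\to0.
$$
So the averaged scale is asymptotically constant in $v$. Applying (C.6) with $y=\bar s_I(0)-\log w_I^2$, we obtain, uniformly over the triples and the $g_I$,
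$$
R^M(\tau,\gamma,s)\ge\sum_Il\,\{\mathcal E(t_I)+\mathcal D(t_I,g_I)-\epsilon\}-C_MT-o(1).
$$
Let $\hat T$ be the value of $T$ at $(\hat\tau,\hat\gamma)$. Comparison with (C.5) gives
$$
\sum_Il\,\mathcal D(t_I,g_I)\le C\epsilon+C_\epsilon\hat T+o_P(1). \tag{C.7}
$$

*Step 5: conclusion.* For (i), take $g_I=\gamma_0(t_I\mathbf 1)$. Then $\mathcal D(t_I,g_I)$ is bounded below by a positive constant. By (B.3), $\hat T\le\int|\hat\gamma-\gamma_0|\,d\pi_{\hat\tau}+o_P(1)$. Fixing a small $\epsilon$ in (C.7), we find that this integral exceeds a positive constant with probability tending to one.

An additive function $\phi$ is a constant plus centered components, each with $L_1$-norm at most $2\int|\phi|\,du$. Since $\mu_j\le C$ and $f_U\geq c$, it follows that $\int|\phi|\,d\pi\le C\int|\phi|\,dP_X$. Taking $\phi=\hat\gamma-\gamma_0$ proves (i).

For (ii), take $g_I=\hat\gamma(t_I\mathbf 1)$. The bounded spline $\hat\gamma$ is $CK_\gamma$-Lipschitz, so $\hat T=O_P(K_\gamma l)=o_P(1)$. Since $\epsilon$ is arbitrary, (C.7) gives
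$$
\int_0^1\mathcal D\big(t,\hat\gamma(t\mathbf 1)\big)\,dt\xrightarrow{P}0.
$$
The function $\mathcal D$ is continuous on a compact set and vanishes only at $g=\gamma^*(t)$. This proves the convergence along the diagonal. The statement about means follows because $\int\phi\,dP_X=\int_0^1\phi(t\mathbf 1)\,dt$ for additive $\phi$.

For (iii), take $\gamma^\circ=\gamma^*$ in Step 2 and $g_I=\hat\gamma$ in (C.7). Then $\hat T=0$, and the same argument gives (1). ∎
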